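\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\K}{\mat{K}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\X}{\mat{X}}
\renewcommand{\P}{\mat{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_S}
\newcommand{\e}{\varepsilon}

\title{Row-Wise Generalization Bounds for Learning Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper shows that the cost of learning a kernel is controlled by
  the complexity of its individual rows $K(x,\cdot)$, whatever the size
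  of the family it is chosen from. If each row has at most $p$ possible
  values and $K(x,x)\le R^2$, the Rademacher complexity on $m$ points is
  at most $(1+2\sqrt{\log p})R/\sqrt m$. This is the order known for $p$
  base kernels, although the family may now have $p^m$ members. For an
  arbitrary family, the complexity is bounded by the fixed point of the
  entropy integral of its rows. This replaces the known row-based rate
  $m^{-1/4}$ by $\sqrt{d\log(em/d)/m}$ for rows of pseudo-dimension $d$,
  and by $m^{-1/(2+a)}$ for rows of metric entropy $\eta^{-a}$, $a<2$.
  Each of these bounds is optimal up to a constant. If instead every
  point may mix $p$ base kernels with weights of its own, the
  dependence on $p$ is $p^{1/4}$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A large-margin classifier based on a fixed positive definite symmetric
(PDS) kernel generalizes at the rate $R/(\rho\sqrt m)$, where $m$ is
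the sample size, $\rho$ the margin, and $R^2$ a bound on $K(x,x)$. When
the kernel is itself selected from a family $\cK$ using the labels,
something must be added to this rate. The basic theoretical question
about learning kernels is which property of $\cK$ determines that cost.

Most answers measure the size of $\cK$ as a whole. For convex
combinations of $p$ base kernels, Lanckriet et al.\ \cite{lanckriet}
obtained a complexity term proportional to $\sqrt{p/(\rho^2m)}$. Srebro
and Ben-David \cite{srebro} proved the bound
$\widetilde O\big(\sqrt{(d_\cK+R^2/\rho^2)/m}\big)$, where $d_\cK$ is
the pseudo-dimension of $\cK$ as a class of functions of two variables.
Bounds in terms of $d_\cK$ also follow from the Rademacher chaos
complexity \cite{yingcampbell,leiding}. Cortes, Mohri and Rostamizadeh
\cite{cmr} showed that $p$ base kernels cost only
\begin{equation}
\label{eq:cmr}
O\bigg(\sqrt{\frac{(\log p)\,R^2/\rho^2}{m}}\bigg);
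\end{equation}
see also Kakade et al.\ \cite{kakade}. Later refinements exploit the
spectra of the base kernels \cite{kloft,maurer}. But in many natural
families, each point interacts with only a small part of what is
learned: a few rows of a substitution matrix, one path of a tree, or one
direction of a metric. For such families $\log|\cK|$ and $d_\cK$ can be
larger than $m$, or infinite, while each row $K(x,\cdot)$ is simple.

The closest earlier result on rows is that of Ying and Zhou
\cite{yingzhou}. They reduce uniform convergence for $\cK$ to uniform
convergence for the set of its rows, and bound the Rademacher complexity
of the hypothesis set by the square root of that of the rows. Rows with
the usual complexity $m^{-1/2}$ thus give the rate $m^{-1/4}$. This loss
is inherent in treating the rows separately. The quantity to control is
$\sigma^\top\K\sigma$ for a random sign vector $\sigma$, and a matrix
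whose rows are freely chosen among the two vectors $\pm(1,\ldots,1)$
can make it of order $m^{3/2}$, whereas order $m$ is needed.

We show that positive semidefiniteness removes the loss. Our first
result is that \eqref{eq:cmr} remains true when $p$ is only \emph{the
number of possible values of one row}. No other logarithmic factor
appears, and nothing is assumed about how the choices at different
points are related. Our second result applies to any family. It bounds
the Rademacher complexity by the fixed point of the entropy integral of
the rows, the quantity that classically bounds the error of least
squares in estimating a single row \cite{vandegeer,birge}. We prove
matching lower bounds for finitely many rows, for finite
pseudo-dimension, and for polynomial entropy. Our third result marks the
limit of this principle. Convex combinations of whole kernels are free,
but convex combinations taken separately at each point turn
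$\sqrt{\log p}$ into about $p^{1/4}$.

The first two results come from a new inequality for a quadratic form
whose matrix may depend on $\sigma$. Its proof writes a kernel matrix as
an exact mixture of projections onto spans of its own rows, using a
known identity for determinantal sampling \cite{dkm,dm}. It then applies
a change of measure, as in information-theoretic bounds on selection
bias \cite{russo}. The idea that a few rows suffice to express a
large-margin hypothesis appears in Balcan et al.\ \cite{bbv}. A union
bound built on that idea pays $\log m$ to name each row used. The new
step is a choice of reference distribution for which naming the rows
costs nothing.

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:finite}
proves the inequality and the bound for finitely many rows.
Section~\ref{sec:general} treats arbitrary families and gives the lower
bounds. Section~\ref{sec:mix} treats point-dependent convex
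combinations.

\section{Preliminaries}
\label{sec:prelim}

Let $\cK$ be a family of PDS kernels on a set $X$ such that
$K(x,x)\le R^2$ for all $K\in\cK$ and $x\in X$. Writing $\mathbb H_K$
for the reproducing kernel Hilbert space of $K$, we study the hypothesis
set
\begin{equation*}
H_\cK=\big\{h\in\mathbb H_K\colon K\in\conv(\cK),\ \|h\|_K\le1\big\}.
\end{equation*}
For $\cK=\{K_1,\ldots,K_p\}$ it contains the set $H_p$ of \cite{cmr},
rescaled by $\rho$.

Fix a sample $S=(x_1,\ldots,x_m)$. We denote by $\K$ the kernel matrix
of $K$ and by $k_i\in\mathbb R^m$ its $i$th row, which is also its $i$th
column. Let $\sigma$ be uniform on $\{-1,+1\}^m$. By the reproducing
property and the linearity of $\sigma^\top\K\sigma$ in $\K$, the
empirical Rademacher complexity is
\begin{equation}
\label{eq:rad}
\Rad(H_\cK)=\frac1m\E\Big[\sup_{h\in H_\cK}\sum_{i=1}^m\sigma_ih(x_i)\Big]
=\frac1m\E\Big[\sup_{K\in\cK}\sqrt{\sigma^\top\K\sigma}\Big].
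\end{equation}
A \emph{selection} assigns to each $\sigma$ the matrix $\K=\K(\sigma)$
of some kernel in $\cK$. By Jensen's inequality, it suffices to bound
$\frac1m\sqrt{\E[\sigma^\top\K\sigma]}$ for every selection.

For binary classification with an i.i.d.\ sample, let
$L(h)=\Pr[yh(x)\le0]$ and let $\widehat L_\rho(h)$ be the proportion of
indices with $y_ih(x_i)\le\rho$. We use the standard margin bound
\cite{kp,mrt}, under the usual measurability conventions: for fixed
$\rho,\delta>0$, with probability at least $1-\delta$, every
$h\in H_\cK$ satisfies
\begin{equation}
\label{eq:margin}
L(h)\le\widehat L_\rho(h)+\frac2\rho\Rad(H_\cK)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are
positive absolute constants.

For $\tau\ge0$ and a positive semidefinite matrix $\M$, put
\begin{equation*}
G_\tau(\M)=\frac2\pi\int_\tau^\infty\M(\M+t^2\I)^{-1}\,dt.
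\end{equation*}
The integrand equals $\I-t^2(\M+t^2\I)^{-1}$, so $G_\tau$ is monotone
for the semidefinite order. Since
$\frac2\pi\int_0^\infty\frac{s^2}{s^2+t^2}dt=s$ for $s\ge0$, every
kernel matrix satisfies
\begin{equation}
\label{eq:G}
\K-\tau\I\preceq G_\tau(\K^2)\preceq G_0(\K^2)=\K.
\end{equation}

Finally, a matrix $\X$ with $m$ rows and a number $t>0$ define the
\emph{determinantal distribution} on the subsets $U$ of its column
indices:
\begin{equation*}
D_t^\X(U)=\frac{t^{-2|U|}\det(\X_U^\top\X_U)}{Z_t(\X)},\qquad
Z_t(\X)=\det(\I+t^{-2}\X\X^\top).
\end{equation*}
Here $\X_U$ consists of the columns in $U$, and the empty determinant is
$1$. Let $\P_U$ be the orthogonal projection onto the span of these
columns, and let $v_i$ be the $i$th column of $\X$. For $U\sim D_t^\X$,
Lemma~\ref{lemma:dpp} in the appendix gives
\begin{equation}
\label{eq:dpp}
\E[\P_U]=\X\X^\top(\X\X^\top+t^2\I)^{-1},\qquad
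\Pr[i\in U]=v_i^\top(\X\X^\top+t^2\I)^{-1}v_i.
\end{equation}
For $\X=\K$, this and \eqref{eq:G} yield the mixture announced above:
$\K=\frac2\pi\int_0^\infty\E_{U\sim D_t^\K}[\P_U]\,dt$.

\section{Rademacher complexity bound for families with few rows}
\label{sec:finite}

\begin{theorem}
\label{th:finite}
Let $S$ be any sample of size $m$, and suppose that the row $k_i$ takes
at most $p_i$ distinct values as $K$ ranges over $\cK$. Then
\begin{equation*}
\Rad(H_\cK)\le\frac R{\sqrt m}\Bigg(1+2\sqrt{\frac1m\sum_{i=1}^m\log p_i}\Bigg).
\end{equation*}
\end{theorem}

We derive this from the following inequality. It is stated for
rectangular matrices and with a cutoff $\tau$ because both are needed in
Section~\ref{sec:general}.

\begin{theorem}
\label{th:entropy}
Let $\A$ be a random $m\times n$ matrix that takes finitely many values
and depends on $\sigma$ in an arbitrary way. Let $a_i$ be its $i$th
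column and $\nu_i(v)=\Pr[a_i=v]$. Fix $\tau\ge0$ and define
\begin{equation*}
\omega_i=\frac2\pi\int_\tau^\infty a_i^\top(\A\A^\top+t^2\I)^{-1}a_i\,dt,\qquad
T=\E\Big[\sum_{i=1}^n\omega_i\Big],\qquad
W=\E\Big[\sum_{i=1}^n\omega_i\log\frac1{\nu_i(a_i)}\Big].
\end{equation*}
Then
\begin{equation*}
\E\big[\sigma^\top G_\tau(\A\A^\top)\,\sigma\big]\le\big(\sqrt T+2\sqrt W\big)^2.
\end{equation*}
\end{theorem}

\begin{proof}
We first give each possible column a position of its own. Let
$\Omega=\{(i,v)\colon\nu_i(v)>0\}$. Let $\X$ be the random matrix with
columns indexed by $\Omega$ whose column $(i,v)$ is $v$ if $a_i=v$, and
$0$ otherwise. Then $\X\X^\top=\A\A^\top$. The deterministic matrix
\begin{equation*}
\B=\E[\X]
\end{equation*}
has the column $\nu_i(v)v$ in position $(i,v)$. For $U\subseteq\Omega$,
let $\P_U$ project onto the span of $\{v\colon(i,v)\in U\}$. This
projection depends on $U$ alone.

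Fix $t>0$ and, given $(\sigma,\A)$, draw $U\sim D_t^\X$. Almost surely,
$U$ consists of pairs $(i,a_i)$ with linearly independent vectors $a_i$.
Multiplying a column by $\nu$ multiplies a Gram determinant by $\nu^2$.
Hence $D_t^\B(U)>0$ and
\begin{equation}
\label{eq:ratio}
\Lambda_t:=\log\frac{D_t^\X(U)}{D_t^\B(U)}
=2\sum_{(i,v)\in U}\log\frac1{\nu_i(v)}+\log Z_t(\B)-\log Z_t(\X).
\end{equation}

Next, we change measure from $D_t^\X$ to $D_t^\B$. Let $u\in(0,1)$, let
$\P$ be a fixed orthogonal projection of rank $r$, and let $g$ be an
independent standard Gaussian vector. From $\cosh z\le e^{z^2/2}$ we get
\begin{equation*}
\E_\sigma e^{u\|\P\sigma\|^2/2}
=\E_g\E_\sigma e^{\sqrt u\,\sigma^\top\P g}
\le\E_g e^{u\|\P g\|^2/2}=(1-u)^{-r/2}.
\end{equation*}
The distribution $D_t^\B$ does not depend on $\sigma$. Therefore
\begin{equation*}
1\ge\E_\sigma\Big[\sum_{V\subseteq\Omega}D_t^\B(V)(1-u)^{|V|/2}e^{u\|\P_V\sigma\|^2/2}\Big]
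\ge\E\Big[e^{-\Lambda_t}(1-u)^{|U|/2}e^{u\|\P_U\sigma\|^2/2}\Big],
\end{equation*}
where the second step drops the sets outside the support of $D_t^\X$.
Jensen's inequality and $\log\frac1{1-u}\le\frac u{1-u}$ now give
\begin{equation}
\label{eq:fixedt}
\E\big[\|\P_U\sigma\|^2\big]\le\frac{\E[|U|]}{1-u}+\frac2u\E[\Lambda_t].
\end{equation}

Apply $\frac2\pi\int_\tau^\infty dt$ to \eqref{eq:fixedt}, using
\eqref{eq:dpp} conditionally on $(\sigma,\A)$. The left-hand side
becomes $\E[\sigma^\top G_\tau(\A\A^\top)\sigma]$. The conditional
probability of $(i,a_i)\in U$ integrates to $\omega_i$. Thus
$\E[|U|]$ becomes $T$, and the expectation of the first term of
\eqref{eq:ratio} becomes $2W$. With
$F(\X)=\frac2\pi\int_\tau^\infty\log Z_t(\X)\,dt$, which is finite, we
obtain
\begin{equation}
\label{eq:integrated}
\E\big[\sigma^\top G_\tau(\A\A^\top)\sigma\big]
\le\frac T{1-u}+\frac{4W}u+\frac2u\big(F(\B)-\E[F(\X)]\big).
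\end{equation}

It remains to show that the last term is not positive. Although
$\log Z_t$ is not convex for fixed $t$, its integral $F$ is convex.
Indeed, $F(\X)$ is the sum over the singular values $s$ of $\X$ of
\begin{equation*}
\psi(s)=\frac2\pi\int_\tau^\infty\log(1+s^2/t^2)\,dt.
\end{equation*}
For $\tau=0$ we have $\psi(s)=|s|$, and for $\tau>0$ we have
$\psi'(s)=\frac4\pi\arctan(s/\tau)$. In both cases $\psi$ is even and
convex on $\mathbb R$, with $\psi(0)=0$. Consequently
\begin{equation*}
F(\X)=\frac12\Tr\psi\begin{pmatrix}0&\X\\ \X^\top&0\end{pmatrix}
\end{equation*}
is convex, because the trace of a convex function of a symmetric matrix
is convex. Hence $F(\B)=F(\E[\X])\le\E[F(\X)]$. Taking the infimum over
$u$ in \eqref{eq:integrated} gives $(\sqrt T+2\sqrt W)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Let $\K$ be a selection, and apply Theorem~\ref{th:entropy} with $\A=\K$
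and $\tau=0$. By \eqref{eq:G}, $G_0(\A\A^\top)=\K$ and
$\omega_i=[G_0(\K^2)]_{ii}=\K_{ii}$. The inequality reads
\begin{equation}
\label{eq:main}
\sqrt{\E[\sigma^\top\K\sigma]}\le\sqrt{\E[\Tr\K]}
+2\sqrt{\E\Big[\sum_{i=1}^m\K_{ii}\log\frac1{\nu_i(k_i)}\Big]}.
\end{equation}
We have $\K_{ii}\le R^2$, and $\E[\log(1/\nu_i(k_i))]$ is the Shannon
entropy of $k_i$, which is at most $\log p_i$. The claim follows from
\eqref{eq:rad}.
\end{proof}

Inequality \eqref{eq:main} also contains the trace form of the bound for
$p$ base kernels. In that case $\nu_i(k_i)$ is at least the probability
of the selected matrix, which gives
$\Rad(H_\cK)\le\frac1m(1+2\sqrt{\log p})\sqrt{\max_k\Tr\K_k}$.
Substituting Theorem~\ref{th:finite} in \eqref{eq:margin} gives a bound
for classification.

\begin{corollary}
\label{cor:finite}
Suppose that the set $\{K(x,\cdot)\colon K\in\cK\}$ has at most $p$
elements for each $x\in X$. Fix $\rho,\delta>0$. With probability at
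least $1-\delta$, every $h\in H_\cK$ satisfies
\begin{equation*}
L(h)\le\widehat L_\rho(h)+\big(2+4\sqrt{\log p}\big)\sqrt{\frac{R^2/\rho^2}m}
+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation*}
\end{corollary}

Such a family can have $p^m$ distinct kernel matrices, in which case
\eqref{eq:cmr} is vacuous. Here are two examples of the difference.

\emph{Sequence kernels.} Let $X$ be the set of strings of length $\ell$
over an alphabet $\Sigma$. Suppose that $K(x,y)$ is a fixed function of
the similarities $M(x_a,y_b)$ between symbols of $x$ and symbols of $y$.
The matrix $M$ is learned, and each of its rows has at most $s$ non-zero
entries, taken from a set of $q$ values. The function $K(x,\cdot)$
involves at most $\ell$ rows of $M$, so
$\log p\le\ell s\log(q|\Sigma|+1)$. Counting whole kernels puts the
alphabet size $|\Sigma|$ in the place of $\ell$.

\emph{Trees of kernels.} Let a binary tree of depth $D$, with splits
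taken from $Q$ tests, partition $X$. Each leaf chooses one of $q$ base
kernels, and $K(x,y)=0$ for points in different leaves. A row is
determined by one path and one base kernel, so
$\log p\le D\log(Q+1)+\log q$. Counting whole kernels gives a term of
order $2^D\log(Qq)$. Since $H_\cK$ is defined through $\conv(\cK)$, the
same bound covers forests of any size.

\section{Rademacher complexity bound for arbitrary families}
\label{sec:general}

Let $N(\eta)$ be the least integer such that, for each $i$, the set
$\{k_i\colon K\in\cK\}$ can be covered by $N(\eta)$ Euclidean balls of
radius $\eta R^2\sqrt m$. The cover may depend on $i$.

\begin{theorem}
\label{th:general}
Let $S$ be any sample of size $m$, and let $\phi$ be a non-increasing
function on $(0,1]$ with $\phi\ge1+\log N$. If $\e\in(0,1]$ satisfies
\begin{equation}
\label{eq:critical}
\int_0^\e\sqrt{\phi(\eta)}\,d\eta\le\sqrt m\,\e^2,
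\end{equation}
then $\Rad(H_\cK)\le28R\e$.
\end{theorem}

\begin{proof}
By scaling, assume $R=1$. Put $\e_j=2^{-j}\e$ and $\phi_j=\phi(\e_j)$.
Since $\phi$ is non-increasing, \eqref{eq:critical} implies
\begin{equation}
\label{eq:sums}
\phi_0\le m\e^2,\qquad\sum_{j\ge1}\e_j\sqrt{\phi_j}\le2\sqrt m\,\e^2.
\end{equation}

Fix a selection $\K$. We approximate each of its columns at successive
scales, as in chaining \cite{dudley}, and place all the increments side
by side in one matrix. Each $k_i$ takes finitely many values. Choose
$J\ge1$ so large that, for every $i$, distinct values of $k_i$ are more
than $2\e_J\sqrt m$ apart. Then $k_i$ takes at most $N(\e_J)$ values.
Let $\K^{(J)}=\K$. For $0\le j<J$, let the $i$th column of $\K^{(j)}$ be
the center of a ball containing $k_i$ in the cover at scale $\e_j$. Set
$\Delta_0=\K^{(0)}$ and $\Delta_j=\K^{(j)}-\K^{(j-1)}$. For $j\ge1$,
each column of $\Delta_j$ has norm at most $3\e_j\sqrt m$ and takes at
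most $N(\e_j)^2$ values. Define
\begin{equation*}
w_0=\frac12,\qquad w_j=\frac{\e_j\sqrt{\phi_j}}{4\sqrt m\,\e^2}\quad(j\ge1),\qquad
\A=\Big[\frac{\Delta_0}{\sqrt{w_0}},\ldots,\frac{\Delta_J}{\sqrt{w_J}}\Big],\qquad
\tau=m\e^2.
\end{equation*}
By \eqref{eq:sums}, $\sum_jw_j\le1$. Since
$\K=\K^\top=\sum_j\Delta_j^\top$, the Cauchy--Schwarz inequality gives
$\|\K z\|^2\le\sum_j\|\Delta_j^\top z\|^2/w_j$ for all $z$, that is,
$\K^2\preceq\A\A^\top$. By \eqref{eq:G} and the monotonicity of
$G_\tau$,
\begin{equation}
\label{eq:dominate}
\sigma^\top\K\sigma\le m^2\e^2+\sigma^\top G_\tau(\A\A^\top)\sigma.
\end{equation}

We now bound the weight $\omega$ of each column $a$ of $\A$ by a
deterministic number. In a block $j\ge1$, the inequality
$(\A\A^\top+t^2\I)^{-1}\preceq t^{-2}\I$ gives
\begin{equation*}
\omega\le\frac{\|a\|^2}\tau\le\frac{9\e_j^2}{w_j\e^2}
=\frac{36\sqrt m\,\e_j}{\sqrt{\phi_j}}.
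\end{equation*}
The $i$th column of block $0$ is $a=\sqrt2(k_i+z)$ with
$\|z\|^2\le\tau$. Using $\K^2\preceq\A\A^\top$ again,
\begin{equation*}
a^\top(\A\A^\top+t^2\I)^{-1}a\le4k_i^\top(\K^2+t^2\I)^{-1}k_i+\frac{4\tau}{t^2}.
\end{equation*}
Integrating gives $\omega\le4[G_\tau(\K^2)]_{ii}+4\le8$.

One plus the entropy of a column is at most $\phi_0$ in block $0$, and
at most $2\phi_j$ in block $j\ge1$. Each block has $m$ columns. Hence,
by \eqref{eq:sums},
\begin{equation*}
T+W\le8m\phi_0+72m^{3/2}\sum_{j\ge1}\e_j\sqrt{\phi_j}\le152m^2\e^2.
\end{equation*}
Since $(\sqrt T+2\sqrt W)^2\le5(T+W)$, Theorem~\ref{th:entropy} and
\eqref{eq:dominate} give
$\E[\sigma^\top\K\sigma]\le761m^2\e^2\le(28m\e)^2$.
\end{proof}

\begin{corollary}
\label{cor:general}
(i) If the class $\{K(x,\cdot)\colon K\in\cK\}$ has pseudo-dimension at
most $d$ for each $x\in X$, where $1\le d\le m$, then
\begin{equation*}
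\Rad(H_\cK)\le CR\sqrt{\frac{d\log(em/d)}m}.
\end{equation*}
(ii) If $1+\log N(\eta)\le d\eta^{-a}$ on $(0,1]$, where $0<a<2$ and
$1\le d\le m$, then
\begin{equation*}
\Rad(H_\cK)\le28R\Big(\frac{4d}{(2-a)^2m}\Big)^{1/(2+a)}.
\end{equation*}
In each case the margin bound \eqref{eq:margin} holds with this quantity
in the place of $\Rad(H_\cK)$.
\end{corollary}

\begin{proof}
For (i), Haussler's bound \cite{haussler} states that a $[-1,1]$-valued
class of pseudo-dimension at most $d$ has $L_2$ covering numbers at most
$(e/\eta)^{Cd}$, for $\eta\le1$ and any probability measure. We may
therefore take $\phi(\eta)=Cd\log(e/\eta)$. The integral in
\eqref{eq:critical} is then at most $C\e\sqrt{d\log(e/\e)}$, so a large
enough constant multiple of $\sqrt{d\log(em/d)/m}$ is a valid choice of
$\e$. For (ii), the integral equals $\frac2{2-a}\sqrt d\,\e^{1-a/2}$,
and we solve \eqref{eq:critical} for $\e$. In either case, if the value
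found exceeds $1$, the trivial bound $\Rad(H_\cK)\le R$ suffices.
\end{proof}

For instance, let $\cK$ consist of the kernels
$1_{\{x,y\text{ in the same cell}\}}$ of all partitions of $\mathbb R^n$
into axis-parallel boxes, with no limit on the number of boxes. Then
$d_\cK=\infty$, so the bounds of \cite{srebro,yingcampbell} in terms of
$d_\cK$ do not apply, while (i) holds with $d=2n$. As a second example,
take kernels $f(x^\top\M y)$ with a fixed increasing $f$ and a learned
symmetric matrix $\M$. The family has $n(n+1)/2$ parameters. Its rows
have the form $f(w^\top y)$, so (i) holds with $d=n$. When $d_\cK$ is
itself small, the additive bound of \cite{srebro} can be the better one.

The next theorem shows that our rates cannot be improved under their
assumptions.

\begin{theorem}
\label{th:lower}
(i) Let $\phi\ge1$ be non-increasing on $(0,1]$, and let
$\e\in[m^{-1/2},1]$ satisfy $\phi(\e)\ge m\e^2$. There are a sample of
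size $m$ and a family with $R=1$ such that $1+\log N\le\phi$ and
$\Rad(H_\cK)\ge\e/2$.

(ii) Let $5\le d\le m$. There are a sample of size $m$ and a family with
$R=1$ whose rows all lie in one class of pseudo-dimension at most $d$,
such that $\Rad(H_\cK)\ge c\sqrt{d\log(em/d)/m}$.
\end{theorem}

\begin{proof}
In both parts, $X$ consists of the $m$ sample points.

(i) Let $b=\lfloor m\e^2\rfloor\ge m\e^2/2$ and fix $\lfloor m/b\rfloor$
disjoint blocks of $b$ points. Let $\cK$ consist of the matrices that
equal $ff^\top$ on each block, for some $f\in\{-1,+1\}^b$ depending on
the block, and vanish elsewhere. A row takes at most $2^{b-1}$ values,
all of norm at most $\sqrt b$. Thus $N(\eta)=1$ for $\eta\ge\e$, and
$1+\log N(\eta)\le b\le\phi(\eta)$ for $\eta<\e$. Choosing each $f$ to
agree with $\sigma$ gives
$\sigma^\top\K\sigma=b^2\lfloor m/b\rfloor\ge bm/2\ge m^2\e^2/4$.

(ii) Let $r=\lfloor d/5\rfloor$ and fix $r$ disjoint groups of
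$n=\lfloor m/r\rfloor$ points. On each group, place a copy of the system
$\cC$ of $b$-element sets given by Lemma~\ref{lemma:sets}. Let
$\mathcal F$ be the class of functions that vanish outside the groups
and, on each group, equal $0$ or $\pm1_V$ for some $V\in\cC$.

We claim that $\mathcal F$ has pseudo-dimension at most $5r$. Consider
the points of a pseudo-shattered set that lie in one group. The
threshold of each point separates either $0$ from $1$, or $-1$ from $0$.
The two types cannot both occur, since no function in $\mathcal F$ takes
both values $1$ and $-1$ on a group. These points are therefore
shattered by $\cC\cup\{\emptyset\}$. If there were six of them, two
distinct members of $\cC$ would share five points, which the lemma
excludes. This proves the claim.

Let $\cK$ consist of the matrices $\sum_lf_lf_l^\top$ where the
$f_l\in\mathcal F$ have disjoint supports. All rows lie in $\mathcal F$,
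and the diagonal entries are at most $1$. Given $\sigma$, select in each
group disjoint members of $\cC$ on which $\sigma$ is constant, for as
long as possible. By the lemma, fewer than $n/4$ points of each sign
remain, so at least $\lceil n/(2b)\rceil$ sets are selected. For
$l\le\lceil n/(2b)\rceil$, let $f_l$ equal $\sigma$ on the $l$th set of
every group, and $0$ elsewhere. Then
\begin{equation*}
\sigma^\top\K\sigma\ge\frac n{2b}(rb)^2\ge\frac{mrb}4\ge c\,md\log(em/d),
\end{equation*}
because $r\ge d/10$, $n\ge m/(2r)\ge m/d$ and $b\ge c\log(en)$.
\end{proof}

Part (i) with the constant function $\phi=1+\log p\le m$ matches
Theorem~\ref{th:finite}. With $\phi(\eta)=d\eta^{-a}$ it matches
Corollary~\ref{cor:general}(ii), up to a constant depending on $a$. Part
(ii) matches Corollary~\ref{cor:general}(i), including its logarithm.

\section{Rademacher complexity bound for point-dependent combinations}
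\label{sec:mix}

Fix PDS base kernels $K_1,\ldots,K_p$ with $K_k(x,x)\le R^2$. By
Theorem~\ref{th:finite}, each point may select its row from a base
kernel of its own at the cost $\sqrt{\log p}$, provided that the result
is PDS. We now let each point mix the base kernels instead:
\begin{equation*}
\cK'_p=\Big\{K\text{ PDS}\colon K(x,\cdot)\in\conv\{K_1(x,\cdot),\ldots,K_p(x,\cdot)\}
\text{ for all }x\in X\Big\}.
\end{equation*}
Point-dependent weights are used in a different form in localized kernel
learning, through parametric gates \cite{gonen} or clusters fixed in
advance \cite{lei}. Here their variation over $X$ is limited only by the
requirement that $K$ be a kernel.

\begin{theorem}
\label{th:mix}
For any base kernels and any sample $S$ of size $m$,
\begin{equation*}
\Rad(H_{\cK'_p})\le R\sqrt{\frac{1+\sqrt{8p\log p}}m}.
\end{equation*}
For $2\le p\le m$, there are base kernels and a sample for which
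$\Rad(H_{\cK'_p})\ge cR\,(p/\log p)^{1/4}/\sqrt m$.
\end{theorem}

\begin{proof}
Assume $R=1$. For the upper bound we use the standard decoupling by a
random bipartition \cite{delapena}. If $I$ is a uniformly random subset
of $\{1,\ldots,m\}$ and $J$ is its complement, then
\begin{equation}
\label{eq:decouple}
\sigma^\top\K\sigma\le m+4\E_I\Big[\sum_{i\in I}\sum_{j\in J}\sigma_i\sigma_j\K_{ij}\Big].
\end{equation}
Fix $I$. For $j\in J$, let $u_j\in\mathbb R^I$ be the orthogonal
projection of $(\sigma_i)_{i\in I}$ onto the span of the $p$ vectors
$(K_k(x_j,x_i))_{i\in I}$. Then $\E\|u_j\|^2\le p$. For $K\in\cK'_p$,
the constraint at $x_j$ puts $(\K_{ij})_{i\in I}$ in this span, so we may
replace $\sigma_i$ by $u_j(i)$. The constraint at $x_i$ then gives
\begin{equation*}
\sum_{i\in I}\sum_{j\in J}\sigma_i\sigma_j\K_{ij}
=\sum_{i\in I}\sum_{j\in J}\sigma_ju_j(i)\K_{ij}
\le\sum_{i\in I}\max_{k\le p}\sum_{j\in J}\sigma_ju_j(i)K_k(x_i,x_j).
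\end{equation*}
The right-hand side does not depend on $K$. The $u_j$ are independent of
$(\sigma_j)_{j\in J}$, and $|K_k|\le1$. By the maximal inequality for $p$
Rademacher sums, its expectation is at most
\begin{equation*}
\sqrt{2\log p}\;\E\Big[\sum_{i\in I}\Big(\sum_{j\in J}u_j(i)^2\Big)^{1/2}\Big]
\le\sqrt{2\log p}\,\sqrt{|I|\,|J|\,p}\le\frac m2\sqrt{2p\log p}.
\end{equation*}
Together with \eqref{eq:decouple} and \eqref{eq:rad}, this proves the
upper bound.

For the lower bound, let $n$ be the largest power of two not exceeding
$p$, and let $\chi_1,\ldots,\chi_n\in\{-1,+1\}^n$ be the rows of a
Hadamard matrix. On $X=\{0,1,\ldots,n\}$, put
$K_k(x,y)=\chi_k(x)\chi_k(y)$ with $\chi_k(0)=0$, repeating kernels if
$p>n$. The sample contains $\ell=\lfloor m/n\rfloor$ copies of each
$x\ge1$ and is completed with copies of $0$.

Let $\lambda=\sqrt{2n\log(4n)}$ and $\theta=1/(1+\lambda)$. Call
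$f\in\{-1,+1\}^n$ \emph{flat} if $|\chi_k^\top f|\le\lambda$ for all
$k$. Consider the PDS kernel $K_f=\theta ff^\top+(1-\theta)\I$, extended
by zero at the point $0$. Expanding its row at $x\ge1$ in the Hadamard
basis gives
\begin{equation*}
K_f(x,\cdot)=\sum_{k=1}^n\mu_k(x)K_k(x,\cdot),\qquad
\mu_k(x)=\frac{1-\theta+\theta f(x)\chi_k(x)\,\chi_k^\top f}n.
\end{equation*}
The weights sum to $K_f(x,x)=1$, and they are non-negative when $f$ is
flat. In that case $K_f\in\cK'_p$.

Let $s(x)$ be the sum of the $\sigma_i$ over the copies of $x$, and let
$f(x)$ be its sign, with ties broken by fair coins. Then $f$ is uniform
and independent of $(|s(x)|)_{x\ge1}$. By Hoeffding's inequality it is
flat with probability at least $1-2ne^{-\lambda^2/(2n)}=1/2$. The matrix
of $K_f$ satisfies
$\sqrt{\sigma^\top\K\sigma}\ge\sqrt\theta\sum_{x\ge1}|s(x)|$, and
Khintchine's inequality gives $\E|s(x)|\ge\sqrt{\ell/2}$. Hence
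\begin{equation*}
\Rad(H_{\cK'_p})\ge\frac{n\sqrt{\theta\ell/2}}{2m}
\ge\frac14\sqrt{\frac{\theta n}m}\ge c\,\frac{(p/\log p)^{1/4}}{\sqrt m}.\qedhere
\end{equation*}
\end{proof}

The corresponding margin bound follows from \eqref{eq:margin}.

\begin{corollary}
Fix $\rho,\delta>0$. With probability at least $1-\delta$, every
$h\in H_{\cK'_p}$ satisfies
\begin{equation*}
L(h)\le\widehat L_\rho(h)+2\sqrt{\frac{\big(1+\sqrt{8p\log p}\big)R^2/\rho^2}m}
+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation*}
\end{corollary}

\section{Conclusion}

The logarithmic cost known for $p$ base kernels extends to every family
with $p$ choices per row. More generally, the entropy of single rows
bounds the Rademacher complexity of learning kernels, at rates that are
optimal in the worst case. A family may therefore have far more
parameters than there are examples, as long as each row depends on few
of them.

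Three questions remain. The two bounds of Theorem~\ref{th:mix} differ by
a factor $\sqrt{\log p}$. The example in Theorem~\ref{th:lower}(i)
satisfies its entropy condition on the given sample, so a faster rate is
not excluded for families that satisfy a polynomial entropy bound on all
samples at once. Finally, our results are statistical, and they do not
say for which of these families the margin can be maximized efficiently.

\begin{thebibliography}{99}
\small

\bibitem{bbv} M.-F. Balcan, A. Blum, and S. Vempala. Kernels as
features: on kernels, margins, and low-dimensional mappings.
\emph{Machine Learning}, 65, 2006.

\bibitem{birge} L. Birg\'e and P. Massart. Rates of convergence for
minimum contrast estimators. \emph{Probability Theory and Related
Fields}, 97, 1993.

\bibitem{cmr} C. Cortes, M. Mohri, and A. Rostamizadeh. New
generalization bounds for learning kernels. arXiv:0912.3309, 2009.

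\bibitem{delapena} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From
Dependence to Independence}. Springer, 1999.

\bibitem{dkm} M. Derezi\'nski, R. Khanna, and M. W. Mahoney. Improved
guarantees and a multiple-descent curve for column subset selection and
the Nystr\"om method. In \emph{NeurIPS}, 2020.

\bibitem{dm} M. Derezi\'nski and M. W. Mahoney. Determinantal point
processes in randomized numerical linear algebra. \emph{Notices of the
AMS}, 68, 2021.

\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert
space and continuity of Gaussian processes. \emph{Journal of Functional
Analysis}, 1, 1967.

\bibitem{gonen} M. G\"onen and E. Alpayd{\i}n. Localized multiple kernel
learning. In \emph{ICML}, 2008.

\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of
the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

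\bibitem{kakade} S. M. Kakade, S. Shalev-Shwartz, and A. Tewari.
Regularization techniques for learning with matrices. \emph{JMLR}, 13,
2012.

\bibitem{kloft} M. Kloft and G. Blanchard. The local Rademacher
complexity of $\ell_p$-norm multiple kernel learning. In \emph{NIPS},
2011.

\bibitem{kp} V. Koltchinskii and D. Panchenko. Empirical margin
distributions and bounding the generalization error of combined
classifiers. \emph{Annals of Statistics}, 30, 2002.

\bibitem{lanckriet} G. Lanckriet, N. Cristianini, P. Bartlett, L. El
Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite
programming. \emph{JMLR}, 5, 2004.

\bibitem{lei} Y. Lei, A. Binder, \"U. Dogan, and M. Kloft. Localized
multiple kernel learning---a convex approach. arXiv:1506.04364, 2015.

\bibitem{leiding} Y. Lei and L. Ding. Refined Rademacher chaos
complexity bounds with applications to the multikernel learning problem.
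\emph{Neural Computation}, 26, 2014.

\bibitem{maurer} A. Maurer, M. Pontil, and B. Romera-Paredes. An
inequality with applications to structured sparsity and multitask
dictionary learning. In \emph{COLT}, 2014.

\bibitem{mrt} M. Mohri, A. Rostamizadeh, and A. Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data
analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{srebro} N. Srebro and S. Ben-David. Learning bounds for support
vector machines with learned kernels. In \emph{COLT}, 2006.

\bibitem{vandegeer} S. van de Geer. Estimating a regression function.
\emph{Annals of Statistics}, 18, 1990.

\bibitem{yingcampbell} Y. Ying and C. Campbell. Generalization bounds
for learning the kernel. In \emph{COLT}, 2009.

\bibitem{yingzhou} Y. Ying and D.-X. Zhou. Learnability of Gaussians
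with flexible variances. \emph{JMLR}, 8:249--276, 2007.

\end{thebibliography}

\appendix
\section{Lemmas \ref{lemma:dpp} and \ref{lemma:sets}}

The first lemma is known \cite{dkm,dm}. We include a short proof.

\begin{lemma}
\label{lemma:dpp}
For any real matrix $\X$ and any $t>0$, $D_t^\X$ is a probability
distribution and satisfies \eqref{eq:dpp}.
\end{lemma}

\begin{proof}
Replacing $\X$ by $\X/t$, assume $t=1$, and put $\M=\I+\X\X^\top$.
Expansion in principal minors gives
\begin{equation}
\label{eq:minors}
\sum_U\det(\X_U^\top\X_U)=\det(\I+\X^\top\X)=\det\M,
\end{equation}
so the probabilities sum to one. Applying \eqref{eq:minors} with the
column $v_i$ removed, we get
\begin{equation*}
\Pr[i\notin U]=\frac{\det(\M-v_iv_i^\top)}{\det\M}=1-v_i^\top\M^{-1}v_i.
\end{equation*}
Appending a column $v$ to $\X_U$ multiplies its Gram determinant by
$v^\top(\I-\P_U)v$. Applying \eqref{eq:minors} with an arbitrary column
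$v$ appended, we get
\begin{equation*}
1+\E\big[v^\top(\I-\P_U)v\big]=\frac{\det(\M+vv^\top)}{\det\M}=1+v^\top\M^{-1}v.
\end{equation*}
Hence $\E[\P_U]=\I-\M^{-1}=\X\X^\top\M^{-1}$.
\end{proof}

\begin{lemma}
\label{lemma:sets}
For every $n\ge1$, there are an integer $b\ge c\log(en)$ and a system
$\cC$ of $b$-element subsets of $\{1,\ldots,n\}$ with the following
properties: every set of at least $n/4$ points contains a member of
$\cC$, and two distinct members of $\cC$ share at most four points.
\end{lemma}

\begin{proof}
For $n$ below any fixed constant, take $b=1$ and all singletons. For
large $n$, let $b=\lfloor(\log n)/4\rfloor$ and draw $n^2$ independent
uniform $b$-element sets. A given set of at least $n/4$ points contains
a given draw with probability at least
$(1/4-b/n)^b\ge5^{-b}\ge n^{-1/2}$. The first property thus fails with
probability at most $2^n\exp(-n^{3/2})$. The second fails with
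probability at most $n^4\binom b5(b/n)^5\le b^{10}/n$. The sum of these
two probabilities is less than one for large $n$.
\end{proof}

\end{document}
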